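\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Convergence of Random Sequential Approximate Message Passing for Arbitrary Data Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate message passing (AMP) for Gaussian latent variable models when one randomly chosen node is updated per step and the cavity variance is learned during the run. For bounded log-concave likelihoods we prove global convergence for every data matrix, with no damping of the mean messages. For smooth likelihoods and large systems, the convergence is exponential at a rate per sweep that does not depend on the matrix. The variance messages then need no damping either if the data do not outnumber the features, or if the normalized log-likelihood has curvature at most one. Otherwise a matrix-independent damping factor suffices. A slower variance update covers non-smooth likelihoods whenever the posterior exists, and can also reach the fixed point of vector AMP. Updating a fixed fraction of the nodes, or dropping log-concavity, can make a fixed point linearly unstable. For linear regression with non-log-concave priors and a fixed cavity variance, we show that the iterates approach the TAP solutions for every large matrix under a worst-case \emph{de Almeida--Thouless} condition. Its threshold is sharp within a factor of two for mean-square convergence, if improper priors are admitted.
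\end{abstract}

\section{Introduction}

Approximate message passing (AMP) algorithms \cite{DMM,GAMP} solve the TAP mean field equations \cite{TAP,OW} of large probabilistic models at the cost of two matrix--vector products per iteration. If the data matrix has independent centred Gaussian entries, state evolution describes their dynamics exactly \cite{BM}. For other matrices they may diverge. A small common mean of the entries is enough to cause this \cite{CKZ}.

Simulations suggest that the parallel schedule is responsible. Caltagirone, Krzakala and Zdeborov\'a \cite{CKZ} restored convergence by updating the messages of relaxed belief propagation in random order, while cautioning that this gives no guarantee for all matrices. Manoel et al.\ \cite{SwAMP} built a sequential AMP on this observation and left the proof of its convergence open. Theory has so far found no such benefit. \c{C}akmak, Lu and Opper \cite{CLO} solved the mean-field dynamics of vector AMP (VAMP) \cite{VAMP} with a random fraction $\eta$ of the nodes updated per step. Their stability criterion is the de Almeida--Thouless (AT) condition \cite{AT} for every $\eta$. They suggested that this negative result might be due to their rotation invariant ensembles or to their node update, and they asked for a global analysis by means of a Lyapunov function.

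In this paper we make no assumption on the distribution of the matrix or of the labels, and we update a single node per step. Our results are as follows.

\begin{enumerate}
\item For bounded, smooth, log-concave likelihoods and large systems, random sequential AMP with a learned variance converges for \emph{every} data matrix, at a matrix-independent exponential rate (Theorem~\ref{thm:smooth}). The mean messages are never damped. The variance messages are damped by a matrix-independent factor, which equals one in two natural regimes.
\item With a slower update of the scalar variance, the algorithm converges for all bounded log-concave likelihoods and all $N\ge4$ data points, if and only if the posterior exists (Theorem~\ref{thm:general}). Given the eigenvalues of the covariance matrix, it can be made to converge to the VAMP fixed point.
\item The schedule and the log-concavity are both needed. Fixed points can be linearly unstable when more than a bounded number of nodes is updated per step. At a fixed, sufficiently small cavity variance, the same can happen with shifted copies of any non-log-concave likelihood (Proposition~\ref{prop:unstable}).
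\item In linear regression the \emph{prior} need not be log-concave. At fixed cavity variance, a Lyapunov function exists for every large matrix under a worst-case version of the AT condition (Theorem~\ref{thm:nonconvex}).
\end{enumerate}

Earlier guarantees for arbitrary matrices modify the mean updates. Rangan et al.\ \cite{RSFS} relate parallel AMP to primal--dual methods and use a damping that depends on the singular values. Their results are global for Gaussian models and local, with frozen variances, for strictly convex ones. The double-loop algorithm of \cite{ADMMGAMP} solves a least-squares problem in its inner iterations. Exact descriptions of partial updates \cite{CLO,CO,RNR} concern random matrices and a non-vanishing updated fraction.

Our starting point is that single-node AMP with a frozen variance is a stochastic primal--dual method \cite{SPDHG} at the boundary of its step size range. Up to the treatment of the prior, it is Defazio's Point-SAGA \cite{Defazio}. Convergence in the frozen log-concave case is therefore essentially known, and Lemma~\ref{lem:step} is an estimate of the type used in those works. In AMP, however, the variance is fed back, and it changes both the step size and the problem being solved. Results on adaptive step sizes \cite{adaptive} assume a fixed problem and do not apply. We control the feedback through a joint convexity in the mean and the logarithm of the variance. It rests on the refined Poincar\'e inequality with which Cordero-Erausquin, Fradelizi and Maurey proved the (B) conjecture \cite{CFM}. The averaging of potentials in Theorem~\ref{thm:nonconvex} is borrowed from the analysis of accelerated coordinate descent for convex problems \cite{FR,LLX}.

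Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} states the convergence and instability results. Section~\ref{sec:prior} treats non-log-concave priors, and Section~\ref{sec:summary} discusses what remains open. The proofs are given in the appendices.

\section{Latent Gaussian variable models}\label{sec:model}

Let $X\in\RR^{N\times P}$ have nonzero rows $x_i^\top$. Let $w\sim\mathcal N(0,I)$ and $\theta=Xw$, so that $\theta$ has covariance $K=XX^\top$. The posterior is
\begin{equation}\label{model}
p(w\mid y)=\frac1Z\,\mathcal N(w\mid 0,I)\prod_{i\le N}p_i(x_i^\top w),\qquad p_i(\theta)\doteq p(y_i\mid\theta).
\end{equation}
The matrix and the labels are arbitrary and fixed, so any teacher--student mismatch is allowed. Scale factors can be absorbed into the $p_i$, and we assume throughout that
\[
0<|x_i|\le1\qquad\text{for all }i .
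\]
For AMP one scales each row to unit length. For VAMP one scales all rows by a common factor.

Each $p_i$ is assumed to be bounded and positive on a set of positive measure. We call $p_i$ \emph{$\Lambda$-smooth} if $\ln p_i\in C^2(\RR)$ and $0\le-(\ln p_i)''\le\Lambda$. This includes log-concavity. If the original rows have length at most $R$, logistic regression has $\Lambda=R^2/4$ and probit regression with noise variance $\sigma^2$ has $\Lambda=R^2/\sigma^2$. The noise-free perceptron $p_i(\theta)=\mathbf 1\{y_i\theta>0\}$, used as the student in \cite{CLO}, is log-concave but not smooth.

For a cavity precision $\nu>0$ and a cavity field $\gamma$, put
\begin{equation}\label{single}
Z_{i,\nu}(\gamma)\doteq\int d\theta\,p_i(\theta)\,e^{-\frac\nu2\theta^2+\gamma\theta},\qquad
m_{i,\nu}(\gamma)\doteq\partial_\gamma\ln Z_{i,\nu}(\gamma).
\end{equation}
Then $m_{i,\nu}$ and $m'_{i,\nu}$ are the mean and the variance of the tilted density in \eqref{single}. We write $\av{\cdot}$ for the average over the $N$ nodes.

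\section{The random sequential AMP algorithm}\label{sec:alg}

Node $i$ stores a mean message $g_i$ and a variance message $A_i$. The cavity precision is
\begin{equation}\label{nu}
\nu=1+\frac1P\sum_{i\le N}A_i .
\end{equation}
Given a cavity field $\gamma_i$, the node computes
\begin{equation}\label{hats}
\hat m_i=m_{i,\nu}(\gamma_i),\qquad \hat g_i=\nu\hat m_i-\gamma_i,\qquad
\hat c_i=1-\nu\, m'_{i,\nu}(\gamma_i),\qquad \hat A_i=\nu\hat c_i .
\end{equation}
We mark updated quantities by a superscript $+$. Parallel AMP with a scalar variance \cite{GAMP} sets $\gamma=\nu Xw-g$, replaces all messages by $\hat g,\hat A$, and computes $w^+$ from $\nu^+w^+=X^\top g^++(\nu^+-1)w$. The last term is the Onsager reaction.

Suppose instead that each node is updated independently with probability $\eta$, as in \cite{CLO}. A fraction $1-\eta$ of the old reaction $\nu w-X^\top g$ then survives. The updated nodes contribute $w$ times their share $\nu^+-1-(1-\eta)(\nu-1)$ of the precision. Adding the two parts gives
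\begin{equation}\label{masked}
w^+=w+\frac1{\nu^+}\Big[X^\top(g^+-g)+\eta\,(X^\top g-w)\Big].
\end{equation}
For $\eta=1$ this is parallel AMP. The argument only motivates the recursion, and no state evolution is used below.

We take $\eta=1/N$, update exactly one node, and apply the two terms of \eqref{masked} in turn. At each step a node $i$ is drawn uniformly and independently of the past, and
\begin{subequations}\label{alg}
\begin{align}
\bar w&=w+\frac1{N\nu}(X^\top g-w),\label{alg1}\\
\gamma_i&=\nu\,x_i^\top\bar w-g_i,\label{alg2}\\
g_i^+&=\hat g_i,\qquad w^+=\bar w+\frac{\hat g_i-g_i}{\nu}\,x_i .\label{alg3}
\end{align}
\end{subequations}
At constant $\nu$, the sequence $\bar w$ obeys \eqref{masked} with the first term multiplied by $1+(1-1/\nu)/N$. The variance message of the same node becomes
\begin{equation}\label{ruleA}
A_i^+=A_i+\kappa\,(\hat A_i-A_i),\qquad 0<\kappa\le1,
\end{equation}
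and $\nu^+$ follows from \eqref{nu}. The other messages are unchanged. For $\kappa=1$ nothing is damped. If $X^\top g$ is kept in memory, a step reads one row of $X$ and costs $O(P)$ operations. A \emph{sweep} of $N$ steps thus has the same order of cost as one parallel iteration.

\section{Global convergence for arbitrary matrices}\label{sec:conv}

\subsection{The fixed point solution}

The fixed points solve the TAP equations
\begin{equation}\label{TAP}
w=X^\top g,\qquad x_i^\top w=m_{i,\nu}(\gamma_i),\qquad g_i=\nu x_i^\top w-\gamma_i,\qquad
\av{1-\nu m'_{\nu}(\gamma)}=\beta(\nu),
\end{equation}
with
\begin{equation}\label{betaAMP}
\beta(\nu)=\frac PN\Big(1-\frac1\nu\Big).
\end{equation}
It is useful to allow other functions $\beta$. Let $\mathcal I\subset[1,\infty)$ be a closed interval, possibly unbounded. We call $\beta:\mathcal I\to[0,1]$ a \emph{closure} if
\begin{itemize}
\item it is strictly increasing, vanishes at the left end of $\mathcal I$, and equals $1$ at the right end if that end is finite;
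\item $|\beta(\nu)-\beta(\nu')|\le B\,|\ln(\nu/\nu')|$ for some constant $B\ge1$.
\end{itemize}
The function \eqref{betaAMP} is a closure on the set where it lies in $[0,1]$, with $B=\max(1,P/N)$. If $K$ is not a multiple of the identity, a second closure is given parametrically by
\begin{equation}\label{betaVAMP}
\chi=\frac1N\tr K(\lambda K+I)^{-1},\qquad \nu=\frac1\chi-\lambda,\qquad \beta=\lambda\chi,\qquad\lambda\ge0,
\end{equation}
together with its limit as $\lambda\to\infty$ if $K$ is invertible. With this choice, \eqref{TAP} are the fixed point equations of the VAMP algorithm of \cite{CLO}. Both statements about \eqref{betaVAMP} are checked in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
Let the $p_i$ be bounded and log-concave, and let $\beta$ be a closure. If $Z>0$, then \eqref{TAP} has exactly one solution with $\nu\in\mathcal I$. If $Z=0$, it has none.
\end{proposition}

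We mark the solution, and the quantities \eqref{hats} evaluated at it, by a star.

\subsection{Convergence of the dynamics}

Expectations refer to the choice of the nodes, which is the only source of randomness.

\begin{theorem}\label{thm:smooth}
Let $\alpha,\Lambda\in(0,\infty)$ and $\kappa\in(0,1]$ satisfy at least one of
\[
\text{\rm(i) }\Lambda\le1,\qquad\text{\rm(ii) }\alpha\le1,\qquad\text{\rm(iii) }\kappa\alpha\Lambda\le1 .
\]
There are $N_0$ and $C$, depending only on $(\alpha,\Lambda,\kappa)$, with the following property. Let $N_0\le N\le\alpha P$, let $X$ be any matrix with $0<|x_i|\le1$, and let the $p_i$ be bounded and $\Lambda$-smooth. Run \eqref{alg} and \eqref{ruleA} from any $w^{(0)},g^{(0)}$ and any $A^{(0)}\in[0,\Lambda]^N$. Then
\[
\mathcal E^{(t)}\doteq|w^{(t)}-w^\star|^2+|g^{(t)}-g^\star|^2+|A^{(t)}-A^\star|^2
\]
satisfies
\begin{equation}\label{rate}
\E\,\mathcal E^{(t)}\le C\,e^{-t/(CN)}\,\mathcal E^{(0)}\qquad\text{for all }t\ge0,
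\end{equation}
and $\mathcal E^{(t)}\to0$ almost surely.
\end{theorem}

Cases (i) and (ii) include the completely undamped algorithm. The norm $\|K\|$ can be as large as $N$, but it does not enter the number of sweeps needed for a given relative accuracy.

For non-smooth likelihoods and general closures we keep \eqref{alg} and replace \eqref{nu} and \eqref{ruleA} by a slower rule. Node $i$ stores a number $c_i\in[0,1]$. When it is drawn,
\begin{equation}\label{ruleB}
c_i^+=\hat c_i,\qquad
\nu^+=\Pi_{\mathcal I}\Big(\nu+\frac\epsilon N\big[\hat c_i-c_i+\av c-\beta(\nu)\big]\Big),
\end{equation}
where $\Pi_{\mathcal I}$ is the projection onto $\mathcal I$. Here $\hat c_i-c_i+\av c$ is the unbiased estimator of $\av{\hat c}$ used in SAGA \cite{SAGA}.

\begin{theorem}\label{thm:general}
Let $N\ge4$, let $X$ be any matrix with $0<|x_i|\le1$, and let the $p_i$ be bounded and log-concave. Let $\beta$ be a closure and $0<\epsilon\le1/(6B)$. Run \eqref{alg} and \eqref{ruleB} from any $w,g$, any $c\in[0,1]^N$ and any $\nu\in\mathcal I$. If $Z>0$, then $(w,g,c,\nu)$ converges almost surely to $(w^\star,g^\star,c^\star,\nu^\star)$. If $Z=0$, it almost surely does not converge.
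\end{theorem}

For the noise-free perceptron, this algorithm therefore converges exactly when the data are strictly linearly separable. With the closure \eqref{betaVAMP} it computes the VAMP fixed point without using the eigenvectors of $K$.

Two inequalities drive both proofs. From now on, \eqref{alg2} and \eqref{hats} are understood for all nodes, whether or not they are drawn. We put $\delta_i\doteq\hat g_i-g_i$ and write $\E_i$ for the average over the node drawn in the current step. The first inequality is algebraic and holds for any likelihood.

\begin{lemma}\label{lem:step}
Let $w^\star=X^\top g^\star$ and $m^\star=Xw^\star$. One step of \eqref{alg} satisfies
\begin{align*}
\E_i\big[\nu^2|w^+-w^\star|^2+|g^+-g^\star|^2\big]\le{}&\Big(\nu-\frac1N\Big)^2|w-w^\star|^2+|g-g^\star|^2\\
&+2\nu\av{(\hat m-m^\star)(\hat g-g^\star)}-\av{(1-|x|^2)\delta^2}.
\end{align*}
\end{lemma}

No overlap $x_i^\top x_j$ with $i\ne j$ appears. The second inequality bounds the remaining product, also when $\nu\ne\nu^\star$.

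\begin{lemma}\label{lem:site}
Let $p$ be bounded and log-concave. Let $(m,g,c)$ and $(m^\star,g^\star,c^\star)$ be computed by \eqref{hats} from any two pairs $(\gamma,\nu)$ and $(\gamma^\star,\nu^\star)$ in $\RR\times(0,\infty)$. Then, with $\vartheta=0$,
\begin{equation}\label{site}
-2(m-m^\star)(g-g^\star)\ge(c-c^\star)\ln\frac\nu{\nu^\star}+(1-\vartheta)(c-c^\star)^2+\frac{2\vartheta}\Lambda(g-g^\star)^2 ,
\end{equation}
the last term being absent. Moreover $0\le c<1$. If $p$ is $\Lambda$-smooth, then \eqref{site} holds for all $\vartheta\in[0,1]$, and $c\le\Lambda/(\nu+\Lambda)$.
\end{lemma}

The first term on the right of \eqref{site} has no sign. Its node average involves $\av{\hat c}$, which is also what drives the variance update. It can therefore be cancelled by adding a function of $\nu$ to the Lyapunov function.

\subsection{Instabilities of other schedules and likelihoods}

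The solutions of the first three equations in \eqref{TAP} are the critical points of the TAP free energy
\begin{equation}\label{Fnu}
F_\nu(w)=\frac12|w|^2+\sum_{i\le N}\Psi_i(x_i^\top w,\ln\nu),
\end{equation}
where
\begin{equation}\label{Psi}
\Psi_i(m,\ln\nu)\doteq\sup_\gamma\big[\gamma m-\ln Z_{i,\nu}(\gamma)\big]-\frac\nu2m^2-\frac12\ln\nu .
\end{equation}

\begin{proposition}\label{prop:unstable}
{\rm(a)} Let $p_i(\theta)=e^{-\Lambda\theta^2/2}$, let the variance messages be at their fixed point, and put $c=\Lambda/(\nu^\star+\Lambda)$. If $\eta c\|K\|\ge4$, then the linear recursion for $(\E w,\E g)$ under the update \eqref{masked} has an eigenvalue of modulus greater than one.

{\rm(b)} Let $p$ be a bounded likelihood that is not almost everywhere equal to a log-concave function. For every sufficiently large fixed $\nu$, there is a model with $P=1$, $x_i=1$ and $p_i(\theta)=p(\theta+a_i)$ for suitable offsets $a_i$, in which $F_\nu$ has a nondegenerate local minimum that is unstable: at the corresponding fixed point, the expected Jacobian of \eqref{alg} has an eigenvalue of modulus greater than one.
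\end{proposition}

If the mean of the rows has length $a>0$, then $\|K\|\ge a^2N$. By (a), stability then requires that fewer than $4/(ca^2)$ nodes be updated per step on average. At fixed $N/P$ and $a$, every fixed $\eta>0$ fails for large $N$, while Theorem~\ref{thm:smooth} applies to the single-node schedule.

\section{Non-log-concave priors and a worst-case AT criterion}\label{sec:prior}

The simulations in \cite{CKZ,SwAMP} mainly concern linear regression,
\[
p(d\theta\mid y)\propto e^{-\frac12|y-X^\top\theta|^2}\prod_{i\le N}p_i(d\theta_i),\qquad y\in\RR^P .
\]
Now $x_i$ is a column of the measurement matrix, again with $|x_i|\le1$, and $p_i$ is a prior. We fix $\nu\in(0,1)$. We allow each $p_i$ to be any nonzero measure, other than a point mass, for which $Z_{i,\nu}$ is finite. The TAP equations read $\mathcal R(m)=0$, where
\[
\mathcal R_i(m)\doteq m_i-m_{i,\nu}\big(x_i^\top(y-X^\top m)+\nu m_i\big).
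\]
The associated free energy is
\[
F(m)=\frac12|y-X^\top m|^2+\sum_{i\le N}\psi_i(m_i),\qquad\psi_i\doteq\Psi_i(\cdot,\ln\nu).
\]
The counterpart of \eqref{alg} keeps a residual $r\in\RR^P$:
\begin{equation}\label{algR}
\begin{aligned}
\bar r&=r+\frac\nu N(y-X^\top m-r), &\quad \delta_i&=m_{i,\nu}(x_i^\top\bar r+\nu m_i)-m_i,\\
m_i^+&=m_i+\delta_i, & r^+&=\bar r-\nu\delta_i x_i .
\end{aligned}
\end{equation}
We start with $m_i^{(0)}$ in the range of $m_{i,\nu}$ and $r^{(0)}=y-X^\top m^{(0)}$.

Suppose that $\nu m'_{i,\nu}(\gamma)\le L$ for all $i$ and $\gamma$, where $L\ge1$. Define
\begin{equation}\label{Theta}
\Theta\doteq\frac{(L-1)(1-\nu)}\nu .
\end{equation}
Log-concave priors have $\Theta=0$. Binary and Gauss--Bernoulli priors have a finite $\Theta$. For Gaussian matrices, the self-consistent precision satisfies $P^{-1}\sum_i\nu m_i'=1-\nu$, and the AT condition is $P^{-1}\sum_i(\nu m_i')^2<1$. The left side is at most $L(1-\nu)$, with equality for slopes in $\{0,L\}$. Thus $\Theta<1$ is the AT condition for the worst distribution of slopes. The next theorem takes the worst case over matrices as well.

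\begin{theorem}\label{thm:nonconvex}
{\rm(a)} Assume that $F$ has bounded sublevel sets, which holds whenever the $p_i$ are probability measures. Assume that
\[
\Theta<2-\sqrt{1+2\nu}.
\]
There are $N_0$ and $C$, depending only on $\nu$ and $L$, such that for all $N\ge N_0$, all $X$ with $|x_i|\le1$ and all $y$,
\begin{equation}\label{resid}
\frac1N\sum_{t\ge0}\E\Big[|m^{(t)}-\bar s^{(t)}|^2+|\mathcal R(\bar s^{(t)})|^2\Big]\le C\big(F(m^{(0)})-\min F\big).
\end{equation}
Here $\bar s^{(t)}$ is the weighted average of $m^{(0)},\dots,m^{(t)}$ defined in Appendix~\ref{app:prior}. Almost surely, the distance from $m^{(t)}$ to the set of TAP solutions tends to zero. If these solutions are isolated, $m^{(t)}$ converges to one of them.

{\rm(b)} If $\Theta>1/(1+\nu)$, then for every large $N$ there are a matrix with $|x_i|=1$, improper priors $p_i(d\theta)=e^{\mu\theta^2/2}d\theta$ with $\nu m'_{i,\nu}=L$, and a starting point with the following property. The posterior is a proper Gaussian and $F$ is a positive definite quadratic function, but $\E|m^{(t)}|^2$ is unbounded. In particular, \eqref{resid} fails.
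\end{theorem}

The ratio of the two thresholds is less than two for all $\nu\in(0,1)$. Both equal $1-\nu+O(\nu^2)$ for small $\nu$, so they approach the AT value.

\section{Summary and discussion}\label{sec:summary}

For log-concave likelihoods, updating one random node at a time removes the influence of the data matrix on whether AMP converges. The cancellation in Lemma~\ref{lem:step} eliminates the couplings between different nodes, and Lemma~\ref{lem:site} controls the learned variance. This is consistent with the negative result of \cite{CLO}, which concerns VAMP on rotation invariant ensembles. The advantage of the schedule appears for AMP on matrices with large eigenvalues, and in the worst case it requires $\eta=O(1/N)$.

Several questions remain. We do not know whether the variance damping in case (iii) of Theorem~\ref{thm:smooth} is necessary when both $N/P$ and $\Lambda$ are large. Theorem~\ref{thm:nonconvex} leaves a gap between its thresholds and does not treat a learned variance. Our proofs use sampling with replacement and a scalar variance. They do not cover the algorithm of \cite{SwAMP} itself, which uses random permutations and refreshes its Onsager vector once per sweep. Finally, our results concern the solution of the TAP equations. How well that solution approximates the posterior still depends on the matrix.

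\appendix

\section{Derivation of the two inequalities}

\subsection{Proof of Lemma~\ref{lem:step}}
Write $\tilde w=w-w^\star$, $\tilde g=g-g^\star$ and $z=\nu(\bar w-w^\star)$. By \eqref{alg1}, $z-N^{-1}X^\top\tilde g=(\nu-1/N)\tilde w$. Squaring gives
\[
|z|^2\le(\nu-1/N)^2|\tilde w|^2+2\av{\tilde g\;x^\top z}.
\]
By \eqref{alg3}, $\nu(w^+-w^\star)=z+\delta_ix_i$. The left side of the lemma therefore equals
\[
|z|^2+|\tilde g|^2+\av{2\delta\,x^\top z+|x|^2\delta^2+2\tilde g\delta+\delta^2},
\]
which is at most
\[
(\nu-1/N)^2|\tilde w|^2+|\tilde g|^2+\av{2(\tilde g+\delta)(x^\top z+\delta)-(1-|x|^2)\delta^2}.
\]
Now $\tilde g_i+\delta_i=\hat g_i-g_i^\star$. Equations \eqref{hats} and \eqref{alg2} give
\begin{equation}\label{delta}
\delta_i=\nu(\hat m_i-x_i^\top\bar w),
\end{equation}
so $x_i^\top z+\delta_i=\nu(\hat m_i-m_i^\star)$. \qed

\subsection{Proof of Lemma~\ref{lem:site}}
In this proof, expectations refer to the tilted density $e^{-U}\propto p(\theta)e^{-\nu\theta^2/2+\gamma\theta}$, with mean $m$ and variance $v$. We use two facts from \cite{BL}. Convolutions of log-concave functions are log-concave. If $U''\ge\nu$, then $\Var f\le\nu^{-1}\E f'^2$.

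\emph{Step 1.} Following the method of \cite{CFM}, we show that every polynomial $h$ satisfies
\begin{equation}\label{refined}
\Var h\le\frac{(\E h')^2}\nu+\frac{\Var h'}{2\nu}.
\end{equation}
Replace $p$ by its convolution with a centred Gaussian density of variance $\varepsilon$. Then $U$ is smooth and $\nu\le U''\le\nu+1/\varepsilon$. All moments converge as $\varepsilon\to0$ by dominated convergence, so it suffices to treat this case.

Assume $\E h=0$ and put $u(\theta)=e^{U(\theta)}\int_\theta^\infty he^{-U}$, so that $h=U'u-u'$. To the right of the mode, $|u(\theta)|\le\int_0^\infty|h(\theta+s)|e^{-\nu s^2/2}ds$. A similar bound holds to the left, because $\E h=0$. Hence $u$ and $u'$ grow at most polynomially. Integration by parts gives both $\E h^2=\E[h'u]$ and $\E h^2=\E[U''u^2+u'^2]$. Therefore
\begin{align*}
\E h^2&=2\E[h'u]-\E[U''u^2+u'^2]\\
&\le\big[2\,\E h'\,\E u-\nu(\E u)^2\big]+\big[2\operatorname{Cov}(h',u)-2\nu\Var u\big].
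\end{align*}
Maximizing each bracket over $u$ proves \eqref{refined}.

Let $\Sigma$ be the covariance matrix of $(\theta-m,(\theta-m)^2)$. It is invertible because $\theta$ has a density. For quadratic $h$, inequality \eqref{refined} says
\begin{equation}\label{Sigma}
\Sigma\preceq\operatorname{diag}(1/\nu,\;2v/\nu).
\end{equation}
In particular $0<\nu v\le1$, that is, $0\le c<1$.

\emph{Step 2.} Put $\ell=\ln\nu$, and let $J$ be the interior of the interval $\{p>0\}$. For each $\nu$, the mean has derivative $v>0$ in $\gamma$ and tends to the ends of $J$ as $\gamma\to\pm\infty$. Thus $(\gamma,\ell)\mapsto(m,\ell)$ is a diffeomorphism onto $J\times\RR$. On this set the function \eqref{Psi} is smooth, and
\begin{equation}\label{grad}
\partial_m\Psi=-g,\qquad\partial_\ell\Psi=-c/2,\qquad\partial_m^2\Psi=1/v-\nu .
\end{equation}
Join $(m^\star,\ell^\star)$ to $(m,\ell)$ by a straight segment parametrized by $[0,1]$, and denote derivatives along it by dots. The second derivative of $\Psi$ along the segment is $Q=-\dot g\dot m-\dot c\dot\ell/2$.

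Put $a=\dot\gamma-m\dot\nu$. Up to a constant, the derivative of the log-density is $a(\theta-m)-\dot\nu(\theta-m)^2/2$. Hence $(\dot m,\dot v)^\top=\Sigma\,(a,-\dot\nu/2)^\top$. Inverting \eqref{Sigma} gives
\[
a\dot m-\frac{\dot\nu\dot v}2=(\dot m,\dot v)\Sigma^{-1}(\dot m,\dot v)^\top\ge\nu\dot m^2+\frac\nu{2v}\dot v^2 .
\]
We have $\dot\nu=\nu\dot\ell$, $-\dot g=a-\nu\dot m$ and $-\dot c=\nu(\dot v+v\dot\ell)$. It follows that
\begin{equation}\label{Qc}
Q\ge\frac\nu{2v}\dot v^2+\nu\dot v\dot\ell+\frac{\nu v}2\dot\ell^2=\frac{\dot c^2}{2\nu v}\ge\frac{\dot c^2}2 .
\end{equation}
So $\Psi$ is jointly convex in $(m,\ell)$.

\emph{Step 3.} If $p$ is $\Lambda$-smooth, then $1=(\E[(\theta-m)U'])^2\le v\,\E U''\le v(\nu+\Lambda)$. This gives $c\le\Lambda/(\nu+\Lambda)$ and $\partial_m^2\Psi\le\Lambda$. The Cauchy--Schwarz inequality for the Hessian of $\Psi$ then yields $\dot g^2\le\Lambda Q$.

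Together with \eqref{Qc} we get $2Q\ge(1-\vartheta)\dot c^2+2\vartheta\dot g^2/\Lambda$, where $\vartheta=0$ in the non-smooth case. Finally,
\[
\int_0^12Q=-2(m-m^\star)(g-g^\star)-(c-c^\star)(\ell-\ell^\star),
\]
and Jensen's inequality gives \eqref{site}. \qed

\section{The fixed point equations}\label{app:fixed}

\subsection{Proof of Proposition~\ref{prop:fixed}}
Let $J_i$ be the interior of $\{p_i>0\}$, and let $\mathcal D=\{w:x_i^\top w\in J_i\text{ for all }i\}$. This set is open. It differs by a null set from the set where the integrand of $Z$ is positive. So $Z>0$ if and only if $\mathcal D\ne\emptyset$. Every solution has $w\in\mathcal D$, since $m_{i,\nu}$ takes values in $J_i$. This settles the case $Z=0$.

Let $Z>0$, let $\ell_0$ be the left end of $\ln\mathcal I$, and consider
\[
G(w,\ell)=F_{e^\ell}(w)+\frac N2\int_{\ell_0}^\ell\beta(e^s)\,ds\qquad\text{on }\RR^P\times\ln\mathcal I .
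\]
Each $\Psi_i$ is lower semicontinuous, being a supremum of continuous functions. It is infinite for $m\notin J_i$, as one sees by letting $\gamma\to\pm\infty$. The choice $\gamma=\nu m$ shows $\Psi_i\ge-\ln(\sqrt{2\pi}\sup p_i)$. So $G$ has compact sublevel sets and attains its minimum at a point with $w\in\mathcal D$.

By \eqref{grad}, $\nabla_wG=w-X^\top g$ and $\partial_\ell G=\frac N2(\beta-\av c)$. The latter is nonpositive at the left end of $\ln\mathcal I$ and positive at a finite right end. Both derivatives therefore vanish at the minimum, which solves \eqref{TAP}.

For two solutions, $\sum_i(m_i-m_i^\star)(g_i-g_i^\star)=|w-w^\star|^2$. Summing \eqref{site} over the nodes gives
\[
-2|w-w^\star|^2\ge N\big(\beta(\nu)-\beta(\nu^\star)\big)\ln(\nu/\nu^\star)\ge0 .
\]
Thus $w=w^\star$ and $\nu=\nu^\star$. These determine $\gamma$ and $g$. \qed

\subsection{The VAMP closure}
Let $D_k$ be the eigenvalues of $K$ and $s_k=\lambda D_k/(1+\lambda D_k)$. In this paragraph, averages and variances are over $k$. In \eqref{betaVAMP}, $\beta=\av s$ and $\nu=\lambda(1-\beta)/\beta$. For $\lambda>0$,
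\[
\frac{d\beta}{d\ln\lambda}=\av{s(1-s)}>0,\qquad\frac{d\ln\nu}{d\ln\lambda}=\frac{\Var s}{\beta(1-\beta)}>0 .
\]
At $\lambda=0$ we have $\beta=0$ and $\nu=N/\tr K\ge1$, and the ratio $d\beta/d\ln\nu$ tends to $\av D^2/\Var D$. Now let $\lambda\to\infty$. If $K$ is singular, then $\nu\to\infty$ and the ratio tends to zero. Otherwise $\nu\to\av{D^{-1}}$, $\beta\to1$, and the ratio tends to $\av{D^{-1}}^2/\Var D^{-1}$. The ratio is thus bounded, and $\beta$ is a closure.

A fixed point of the algorithm of \cite{CLO} with $\nu>0$ is characterized by $m_i=m_{i,\nu}(\gamma_i)$, $\chi=\av{m'_\nu(\gamma)}$, the first two equations of \eqref{betaVAMP}, and
\[
m=K(\lambda K+I)^{-1}(m/\chi-\gamma).
\]
Here $\lambda\ge0$ by Lemma~\ref{lem:site}. Since $m/\chi-\gamma=\lambda m+g$, the last equation is $m=Kg$. The equation $\chi=\av{m'_\nu(\gamma)}$ is $\av c=\lambda\chi$. This is \eqref{TAP}.

\section{Proof of Theorem~\ref{thm:smooth}}

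Below, $C$ and the constants in $O(\cdot)$ depend only on $(\alpha,\Lambda,\kappa)$. A tilde denotes the deviation from the fixed point. Put $\tilde\ell=\ln(\nu/\nu^\star)$ and $\tilde\beta=\beta(\nu)-\beta(\nu^\star)$, with $\beta$ given by \eqref{betaAMP} for all $\nu\ge1$. Define
\begin{gather*}
e_w=\frac{|\tilde w|^2}N,\qquad e_g=\av{\tilde g^2},\qquad e_A=\av{\tilde A^2},\qquad e_\nu=\frac PN(\nu-\nu^\star)^2,\\
\hat e_g=\av{(\hat g-g^\star)^2},\qquad\hat e_c=\av{(\hat c-c^\star)^2},
\end{gather*}
and let $e$ be the sum of these six terms.

By Lemma~\ref{lem:site}, $0\le\hat A_i\le\nu\Lambda/(\nu+\Lambda)$. So all $A_i$ stay in $[0,\Lambda]$, and $\nu,\nu^\star\in[1,\bar\nu]$ with $\bar\nu=1+\alpha\Lambda$. Also $|\nu^+-\nu|\le\alpha\Lambda/N$. The mean drift of $\nu$ per sweep is
\begin{equation}\label{drift}
d\doteq N\,\E_i[\nu^+-\nu]=\kappa\Big(\frac NP\av{\hat A}-\nu+1\Big)=\kappa\frac NP\,\nu\big(\av{\hat c}-\beta(\nu)\big).
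\end{equation}
Since $\hat A_i-A_i^\star=\nu(\hat c_i-c_i^\star)+(\nu-\nu^\star)c_i^\star$, we have
\begin{equation}\label{eA}
\av{(\hat A-A^\star)^2}\le C(\hat e_c+e_\nu).
\end{equation}

\subsection{The Lyapunov function}
Choose functions $\omega(\nu)$, $a(\nu)$ and a number $\vartheta$ as follows:
\[
\begin{array}{llll}
\text{case (i):}&\omega=\nu^{-2},&a=(2-1/\bar\nu)\,\nu,&\vartheta=1-1/(4\bar\nu);\\[2pt]
\text{cases (ii), (iii):}&\omega=1,&a=1/(2\Lambda),&\vartheta=1/2 .
\end{array}
\]
Put $W_1=\omega\nu^2$, $W_2=\omega(1+a)$ and $\Phi(\nu)=\int_{\nu^\star}^\nu\omega(s)\ln(s/\nu^\star)\,ds\ge0$. For a small constant $\varepsilon>0$ to be fixed below, let
\[
\mathcal L=W_1(\nu)|\tilde w|^2+W_2(\nu)|\tilde g|^2+\frac P\kappa\Phi(\nu)+\varepsilon|\tilde A|^2 .
\]
Because $P(\nu-\nu^\star)^2\le\alpha|\tilde A|^2$, the function $\mathcal L$ is bounded above and below by constant multiples of $\mathcal E$. We split $\E_i\mathcal L^+-\mathcal L$ into four contributions.

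\emph{The first two terms at frozen weights.} We use Lemmas~\ref{lem:step} and~\ref{lem:site}, together with $\E_i|\tilde g^+|^2-|\tilde g|^2=\hat e_g-e_g$. The contribution is at most
\[
-\omega\Big[\Big(2\nu-\frac1N\Big)e_w+a\,e_g+\Big(\frac{2\vartheta\nu}\Lambda-a\Big)\hat e_g+(1-\vartheta)\nu\hat e_c+\nu\tilde\ell\big(\av{\hat c}-\beta(\nu^\star)\big)\Big].
\]

\emph{The change of the weights.} Since $|x_j|\le1$, we have $N^{-1}|X^\top\tilde g|\le e_g^{1/2}$. Thus \eqref{alg} gives $\E_i|w^+-w|^2\le Ce$. By the Cauchy--Schwarz inequality,
\[
\E_i\big||\tilde w^+|^2-|\tilde w|^2\big|\le C\sqrt N\,e .
\]
Also $\E_i\big||\tilde g^+|^2-|\tilde g|^2\big|\le e$. The increments $W_k(\nu^+)-W_k(\nu)$ are $O(1/N)$ for every $i$, and their means are $W_k'd/N+O(N^{-2})$. The contribution is therefore
\[
W_1'd\,e_w+W_2'd\,e_g+O(N^{-1/2})\,e .
\]

\emph{The third term.} By Taylor's formula, \eqref{drift} and \eqref{eA}, it contributes
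\[
\omega\nu\tilde\ell\big(\av{\hat c}-\beta(\nu)\big)+O(N^{-1})\,e .
\]

\emph{The fourth term.} By convexity of the square and \eqref{eA}, it contributes at most $\varepsilon\kappa[C(\hat e_c+e_\nu)-e_A]$.

In the sum, the terms containing $\tilde\ell\av{\hat c}$ cancel. We obtain
\begin{align}
\E_i\mathcal L^+-\mathcal L\le{}&-(2\omega\nu-W_1'd)\,e_w-(\omega a-W_2'd)\,e_g-\omega\Big(\frac{2\vartheta\nu}\Lambda-a\Big)\hat e_g\nonumber\\
&-\omega(1-\vartheta)\nu\,\hat e_c-\omega\nu\tilde\ell\tilde\beta-\varepsilon\kappa\,e_A+C\varepsilon(\hat e_c+e_\nu)+CN^{-1/2}e,\label{total}
\end{align}
where $C$ does not depend on $\varepsilon$.

\subsection{The signs of the coefficients}
In all cases, $2\vartheta\nu/\Lambda-a$ and $1-\vartheta$ are bounded below by positive constants. Moreover
\[
\nu\tilde\ell\tilde\beta=\frac PN\,\frac{(\nu-\nu^\star)\tilde\ell}{\nu^\star}\ge\frac{e_\nu}{\bar\nu^2}.
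\]
It remains to check the first two coefficients in \eqref{total}.

In case (i), $W_1'=0$ and $W_2=\nu^{-2}+a_0/\nu$ with $a_0=2-1/\bar\nu$. By \eqref{drift}, $d\ge1-\nu$. Hence
\[
\omega a-W_2'd\ge\frac{a_0}\nu-(\nu-1)\Big(\frac2{\nu^3}+\frac{a_0}{\nu^2}\Big)=\frac1{\nu^2}\Big(\frac2\nu-\frac1{\bar\nu}\Big)\ge\bar\nu^{-3}.
\]

In cases (ii) and (iii), $W_2'=0$ and $2\omega\nu-W_1'd=2\nu(1-d)$. In case (ii),
\[
d\le\kappa\Big(1-\frac{\nu^2}{\nu+\Lambda}\Big)\le\frac\Lambda{1+\Lambda}<1 .
\]
In case (iii),
\[
d\le\kappa\alpha\Lambda\,\frac\nu{\nu+\Lambda}\le\frac{\bar\nu}{\bar\nu+\Lambda}<1 .
\]

Choose first $\varepsilon$ small and then $N_0$ large. Then \eqref{total} gives $\E_i\mathcal L^+\le\mathcal L-e/C$. Since $\mathcal L\le CNe$, this proves \eqref{rate}. The bound \eqref{rate} is summable in $t$, so $\mathcal E^{(t)}\to0$ almost surely. \qed

\section{Proof of Theorem~\ref{thm:general}}

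Let $Z>0$. We keep the notation $\tilde\ell$, $\tilde\beta$, $\hat e_c$, now for the given closure, and put $e_c=\av{\tilde c^2}$. Define
\[
\Phi(\nu)=\int_{\nu^\star}^\nu s\ln\frac s{\nu^\star}\,ds,\qquad
\mathcal L=\Big(\nu-\frac1{2N}\Big)^2|\tilde w|^2+|\tilde g|^2+\frac N\epsilon\Phi(\nu)+(\nu+1)e_c .
\]
Let $\xi_i$ be the square bracket in \eqref{ruleB}. Then $|\xi_i|\le2$, so $0\le\nu^+-1/(2N)\le\nu$ for every $i$. Also $(\nu-\frac1{2N})^2-(\nu-\frac1N)^2\ge\frac\nu{2N}$. By Lemmas~\ref{lem:step} and~\ref{lem:site}, the expected change of the first two terms of $\mathcal L$ is at most
\begin{equation}\label{g1}
-\frac\nu{2N}|\tilde w|^2-\av{(1-|x|^2)\delta^2}-\nu\hat e_c-\nu\tilde\ell\big(\av{\hat c}-\beta(\nu^\star)\big).
\end{equation}

The projection $\Pi_{\mathcal I}$ moves its argument towards $\nu^\star$, so it does not increase $\Phi$. For $0<s\le\nu+1$ we have $\Phi''(s)=1+\ln(s/\nu^\star)\le s\le2\nu$. Furthermore
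\[
\xi_i=(\hat c_i-c_i^\star)-(\tilde c_i-\av{\tilde c})-\tilde\beta ,
\]
and hence $\E_i\xi_i^2\le3(\hat e_c+e_c+B\tilde\ell\tilde\beta)$. Since $3\epsilon\le3\epsilon B\le1/2$, Taylor's formula bounds the expected change of the third term by
\begin{equation}\label{g2}
\nu\tilde\ell\,\E_i\xi_i+\frac{\epsilon\nu}N\E_i\xi_i^2\le\nu\tilde\ell\big(\av{\hat c}-\beta(\nu)\big)+\frac\nu{2N}\big(\hat e_c+e_c+\tilde\ell\tilde\beta\big).
\end{equation}
The expected change of the last term is at most
\begin{equation}\label{g3}
\Big(\nu+1+\frac1N\Big)\Big[\Big(1-\frac1N\Big)e_c+\frac{\hat e_c}N\Big]-(\nu+1)e_c\le-\frac\nu Ne_c+\frac{3\nu}N\hat e_c .
\end{equation}
Add \eqref{g1}, \eqref{g2} and \eqref{g3}. The coefficient of $\hat e_c$ is $\nu(\frac7{2N}-1)\le0$. Using $\nu\ge1$, we find
\[
\E_i\mathcal L^+\le\mathcal L-\frac{|\tilde w|^2+e_c}{2N}-\frac12\tilde\ell\tilde\beta-\av{(1-|x|^2)\delta^2}.
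\]
Since $\mathcal L\ge0$, the subtracted terms are almost surely summable in time. Thus $w\to w^\star$ and $c\to c^\star$. Because $\beta$ is strictly increasing, also $\nu\to\nu^\star$.

Almost surely every node is drawn infinitely often. When $i$ is drawn, \eqref{alg3} and \eqref{delta} give
\[
\hat m_i=x_i^\top w^++(1-|x_i|^2)\,\delta_i/\nu ,
\]
which tends to $m_i^\star$. By \eqref{grad}, $\hat g_i$ is a continuous function of $(\hat m_i,\nu)$. So $g_i\to g_i^\star$.

Conversely, suppose the state converges along a schedule that draws every node infinitely often. Then $\delta_i=0$ at the limit for all $i$. By \eqref{delta}, the limit of $\bar w$ belongs to the set $\mathcal D$ of Appendix~\ref{app:fixed}. Hence $Z>0$. \qed

\section{Proof of Proposition~\ref{prop:unstable}}

(a) For a Gaussian likelihood the variance messages do not depend on $\gamma$, so $\nu$ stays at $\nu^\star$. Also $\hat g=-c\gamma$. Let $z$ and $u$ be the components of $\nu\E w$ and $\E g$ along a top pair of singular vectors of $X$, with singular value $\sigma=\|K\|^{1/2}$. Then
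\[
u^+=u-\eta\big[(1-c)u+c\sigma z\big],\qquad z^+=z-\eta\big[(c\sigma^2+1/\nu)z-c\sigma u\big].
\]
This map has trace $2-\eta(1-c+1/\nu+c\sigma^2)<-2$. One of its two eigenvalues therefore has modulus greater than one.

(b) Let $q_\nu$ be the convolution of $p$ with the centred Gaussian density of variance $1/\nu$. It converges to $p$ almost everywhere, and a pointwise lower limit of log-concave functions is log-concave. So $q_\nu$ is not log-concave for large $\nu$. Fix such a $\nu$ and put $\rho(\gamma)=\nu m_\nu'(\gamma)$. Then
\[
(\ln q_\nu)''(\gamma/\nu)=\nu\big(\rho(\gamma)-1\big).
\]
The function $\ln q_\nu$ is not concave. It is not convex either, since it is bounded above and not constant. So there are fields $\gamma_1,\gamma_2$ with $0<\rho_1<1<\rho_2$.

Assign $\gamma_1$ to a fraction $\pi$ of the nodes and $\gamma_2$ to the rest. For one value of $\pi$ we have $\av{1/\rho}=1$, and then $\av\rho>1$ by Jensen's inequality. Choose a slightly larger rational $\pi$, so that $\av{1/\rho}>1$ and $\av\rho>1$.

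Let $m_i,g_i$ be the values \eqref{hats} for $p$ at the assigned fields. Set $w=\sum_ig_i$ and $a_i=m_i-w$. Replacing $p$ by $p(\cdot+a_i)$ and the field $\gamma$ by $\gamma-\nu a_i$ changes the mean to $w$, and leaves $g_i$ and $\rho_i$ unchanged. So $(w,g)$ is a fixed point of the shifted model. By \eqref{grad},
\[
F_\nu''(w)=1+\nu N\big(\av{1/\rho}-1\big)>0 .
\]

Let $z$ and $u_i$ be perturbations of $\nu w$ and $g_i$, and put $\bar z=(1-\frac1{N\nu})z+\av u$. The expected Jacobian acts by
\[
z^+=\av{\rho\,(\bar z-u)},\qquad u_i^+=u_i+\frac1N\big[(\rho_i-1)\bar z-\rho_iu_i\big].
\]
On vectors $u$ that are constant within each of the two classes, this is a $3\times3$ matrix. As $N\to\infty$ at fixed $\pi$, it tends to a triangular matrix with diagonal $(\av\rho,1,1)$. For large $N$ it therefore has an eigenvalue of modulus greater than one. \qed

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:prior}

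Put $b=1-\nu$, $h=\nu/N$ and $\mu=\nu(1-1/L)$. On the range of $m_{i,\nu}$ we have $\psi_i''=1/m_{i,\nu}'-\nu\ge-\mu$. Introduce a running average $u$ by $u^{(0)}=m^{(0)}$ and $u^+=u+h(m-u)$. Set
\[
\zeta=m-u,\qquad s=\nu m+bu,\qquad\bar s=\nu m+bu^+ .
\]
With $\mathbf e_i$ the $i$th unit vector,
\[
\bar s=s+hb\zeta,\qquad s^+=\bar s+\nu\delta_i\mathbf e_i,\qquad\zeta^+=(1-h)\zeta+\delta_i\mathbf e_i .
\]
By induction, \eqref{algR} gives $r=y-X^\top s$ and $\bar r=y-X^\top\bar s$. We define $\delta_i$ and $\hat m_i=m_i+\delta_i$ for all nodes.

\subsection{The Lyapunov function}
Write $\psi_i'$ for $\psi_i'(\hat m_i)$. The node update says $x_i^\top\bar r=\psi_i'+\nu\delta_i$. From $\frac12|\bar r|^2\le\frac12|r|^2+\bar r^\top(\bar r-r)$ and $|x_i|\le1$ we get
\begin{equation}\label{n1}
\E_i\tfrac12|r^+|^2-\tfrac12|r|^2\le-h\sum_i\Big[\psi_i'\,(\delta_i+b\zeta_i)+\nu b\,\delta_i\zeta_i+\frac\nu2\delta_i^2\Big].
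\end{equation}
Let $S=\sum_i[\nu\psi_i(m_i)+b\psi_i(u_i)]$. The bound $\psi_i''\ge-\mu$ gives
\[
\psi_i(u_i^+)\le(1-h)\psi_i(u_i)+h\psi_i(m_i)+\tfrac\mu2h\zeta_i^2 .
\]
It also gives $\psi_i(\hat m_i)-\psi_i(v)\le\psi_i'\,(\hat m_i-v)+\frac\mu2(\hat m_i-v)^2$, which we use for $v=m_i$ and $v=u_i$. Hence
\begin{align}
\E_iS^+-S&\le h\sum_i\Big[\psi_i(\hat m_i)-\nu\psi_i(m_i)-b\psi_i(u_i)+\frac{\mu b}2\zeta_i^2\Big]\nonumber\\
&\le h\sum_i\Big[\psi_i'\,(\delta_i+b\zeta_i)+\frac\mu2\delta_i^2+\mu b\,\delta_i\zeta_i+\mu b\,\zeta_i^2\Big].\label{n2}
\end{align}
Finally,
\begin{equation}\label{n3}
\E_i|\zeta^+|^2-|\zeta|^2=\frac1N\sum_i\big[\delta_i^2+2(1-h)\delta_i\zeta_i-\nu(2-h)\zeta_i^2\big].
\end{equation}
Put $R=\sqrt{1+2\nu}$ and $k=1-\nu/R$, and define
\[
\mathcal H=\frac12|r|^2+S+\frac{k\nu^2}{2L}|\zeta|^2 .
\]
The terms containing $\psi_i'$ cancel between \eqref{n1} and \eqref{n2}. Using $\nu-\mu=\nu/L$ and $\mu b=\nu^2\Theta/L$, we obtain from \eqref{n1}--\eqref{n3}
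\[
\E_i\mathcal H^+-\mathcal H\le-\frac{\nu^2}{2LN}\sum_iq_h(\delta_i,\zeta_i).
\]
Here $q_h$ is a quadratic form whose coefficients differ by $O(h)$ from those of
\[
q_0(\delta,\zeta)=(1-k)\delta^2+2(b-k)\delta\zeta+2\nu(k-\Theta)\zeta^2 .
\]
The first coefficient of $q_0$ is $\nu/R>0$, and its determinant is $2\nu^2(2-R-\Theta)/R$. Under the assumption of part (a), $q_0$ is thus positive definite, and in particular $k>\Theta$. For $N\ge N_0(\nu,L)$ it follows that
\begin{equation}\label{Hdec}
\E_i\mathcal H^+\le\mathcal H-\frac{|\delta|^2+|\zeta|^2}{CN}.
\end{equation}

The bound on $\psi_i''$ also gives $S\ge\sum_i\psi_i(s_i)-\frac{\mu\nu b}2|\zeta|^2$. Therefore
\[
\mathcal H\ge F(s)+\frac{\nu^2}{2L}(k-\nu\Theta)|\zeta|^2\ge F(s),\qquad\mathcal H^{(0)}=F(m^{(0)}).
\]
The function $F$ is lower semicontinuous with bounded sublevel sets, so it has a minimum. If $p_i$ is a probability measure, the choice $\gamma=\nu m$ in \eqref{Psi} gives
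\[
\psi_i(m)+\tfrac12\ln\nu\ge-\ln\int e^{-\nu(\theta-m)^2/2}p_i(d\theta).
\]
The right side is nonnegative and tends to infinity with $|m|$. So the sublevel sets are indeed bounded for proper priors.

We have $m-\bar s=b(1-h)\zeta$, and $m_{i,\nu}$ is $(L/\nu)$-Lipschitz. Hence
\[
|m-\bar s|\le|\zeta|,\qquad|\mathcal R(\bar s)|\le|\delta|+(1+L)|\zeta| .
\]
Summing \eqref{Hdec} over time now proves \eqref{resid}. It also shows that $\delta\to0$ and $\zeta\to0$ almost surely.

The nonnegative supermartingale $\mathcal H-\min F$ is almost surely bounded. So the sequence $s^{(t)}$ is bounded, and with it $m^{(t)}$. By continuity of $\mathcal R$, every limit point of $m^{(t)}$ is a TAP solution. The increments tend to zero, so the set of limit points is connected. It is a single point if the solutions are isolated. This proves (a).

\subsection{The unstable example}
Take $y=0$, $P=N$, $m^{(0)}=\mathbf 1$ and $p_i(d\theta)=e^{\mu\theta^2/2}d\theta$. Then $m_{i,\nu}(\gamma)=L\gamma/\nu$. Choose $X$ with
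\[
XX^\top=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^\top,\qquad\mu\le\sigma<1 .
\]
Up to a constant, $F(m)=\frac12m^\top(XX^\top-\mu I)m$. For $\sigma>\mu$ this is positive definite and the posterior is proper.

We first treat $\sigma=\mu$. Put $\varrho=\nu\Theta>\nu/(1+\nu)$ and $\bar\zeta=(1-h)\zeta$, and define
\[
M=\av{\bar\zeta},\qquad\xi_i=\bar\zeta_i-M,\qquad V=\av{\xi^2},\qquad Y=(\varrho+b)M-\frac{1+\varrho}\nu\,\mathbf 1^\top\bar s .
\]
Since $L\mu/\nu=L-1$ and $L(1-\mu)=1+\varrho$, the update is $\delta_i=\varrho\xi_i+Y-bM$. After node $i$ is drawn,
\[
\bar\zeta^+=(1-h)(\bar\zeta+\delta_i\mathbf e_i),\qquad\mathbf 1^\top\bar s^+=\mathbf 1^\top\bar s+\nu\big(\delta_i+bM+b\delta_i/N\big).
\]
Up to linear forms in $(\xi_i,Y,M)$ with coefficients $O(1/N)$, this gives
\[
M^+=M,\qquad Y^+=-\varrho Y-\varrho(1+\varrho)\xi_i .
\]
Also $NV^+=(1-h)^2\big[NV+2\xi_i\delta_i+(1-1/N)\delta_i^2\big]$ exactly. For $a>0$ let
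\[
G=NV+aY^2-\frac{2b}{1+\varrho}\,YM .
\]
Averaging over $i$, with $\av\xi=0$, we get
\begin{align*}
\E_iG^+-G={}&\big[2\varrho+\varrho^2+a\varrho^2(1+\varrho)^2-2\nu\big]V+\big[1-a(1-\varrho^2)\big]Y^2+b^2M^2\\
&+O(1/N)\,(V+Y^2+M^2).
\end{align*}
If $\varrho\ge1$, both square brackets are positive for $a=1$. If $\varrho<1$, let $a$ increase towards $1/(1-\varrho^2)$. The first bracket then tends to $2\varrho/(1-\varrho)-2\nu>0$, while the second stays positive. So for a suitable $a$ and all large $N$,
\[
\E_iG^+\ge G+\frac{V+Y^2+M^2}C\ge\Big(1+\frac1{C'N}\Big)G .
\]
Initially $G=aY^2>0$, so $\E G$ grows exponentially.

Fix such an $N$. The second moments of $(m,u)$ evolve by a finite-dimensional linear map that depends continuously on $\sigma$. At $\sigma=\mu$, choose a circle centred at zero that avoids its spectrum, with radius between one and $1+1/(C'N)$. The initial second moment has a nonzero spectral component outside this circle. The spectral projection is continuous in $\sigma$, so the same holds for $\sigma$ slightly larger than $\mu$. For such $\sigma$ the second moments are unbounded. Since $u^{(t)}$ is a deterministic convex combination of earlier iterates, $\E|m^{(t)}|^2$ is unbounded.

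In this example $\mathcal R$ is an invertible linear map, so \eqref{resid} would force $\E|m^{(t)}|^2\to0$. Hence \eqref{resid} fails. This proves (b). \qed

\end{document}
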